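# Plan-Preserving Compilations for Planning with Ontologies under Coherence Update Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coherent explicit-input knowledge and action bases (ceKABs), an ontology governs both the conditions and the effects of actions. The known compilations into PDDL, for core DL-Lite and for Horn DL-Lite with prioritized updates, use derived predicates and a separate update action. We show that neither is needed. With two additional constants, both formalisms compile in polynomial time into PDDL without derived predicates, with the same states and the same plans. For a cautious update semantics and ontologies without equality and constants, we show that such a compilation (of unrestricted size) exists exactly when queries are first-order rewritable. If derived predicates are allowed, a lexicographic minimal-change semantics has a plan-preserving compilation for every Datalog$^\neg$-rewritable ontology. Its size is polynomial for Horn-$\mathcal{ALCHOIQ}$.

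## 1 Introduction

A classical planner searches for a sequence of actions that turns an initial state into a goal state, and it regards every fact missing from a state as false. An ontology adds open-world knowledge about these states. In *eKABs* (Calvanese et al. 2016), action conditions can query this knowledge. In the *ceKABs* of Borgwardt, Nhu, and Röger (2025), effects respect it as well, following the *coherence update semantics* of De Giacomo et al. (2021).

The main theorem on ceKABs gives a polynomial compilation into PDDL with derived predicates that doubles the length of plans. It applies to core DL-Lite. More expressive logics were left open, partly because conjunction makes updates ambiguous.

**Example 1.** Consider a delivery robot with the axioms
$$\exists\mathsf{carries}\sqsubseteq\mathsf{Loaded},\qquad \mathsf{Loaded}\sqcap\mathsf{Charged}\sqsubseteq\mathsf{Ready}$$
and the facts $\mathsf{carries}(r,p)$ and $\mathsf{Charged}(r)$. An action that deletes $\mathsf{Ready}(r)$ must give up either $\mathsf{Charged}(r)$ or both $\mathsf{Loaded}(r)$ and $\mathsf{carries}(r,p)$.

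Borgwardt, Nhu, and Röger (2026) settle such choices in Horn DL-Lite by ranking the conjuncts. Their compilation of the resulting *pceKABs* uses recursive derived predicates and again needs an update action. Both costs matter. Derived predicates cannot be compiled away efficiently in general (Thiébaux, Hoffmann, and Nebel 2005), and update actions change the search space.

We improve both compilations and then go beyond DL-Lite.

- **Theorem 1.** ceKABs and pceKABs compile in polynomial time into PDDL *without derived predicates*, with *exactly the same plans*. Under a cautious semantics, so do tasks over any ontology language in which entailment is in PSpace and is witnessed by polynomially many facts.
- **Theorem 2.** For an ontology without equality and constants, and with no bound on size, such a compilation of the cautious semantics exists iff all queries are first-order (FO) rewritable.
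- **Theorem 3.** With derived predicates, a lexicographic minimal-change semantics can be compiled, again with the same plans, whenever queries are Datalog$^\neg$-rewritable.

Borgwardt, Nhu, and Röger (2025) conjectured that their result extends to other logics if a suitable update semantics can be found. Theorem 3 provides one for all Datalog$^\neg$-rewritable logics, given an order on the objects.

### 1.1 Closely Related Work

Calvanese et al. (2016) compile DL-Lite eKABs without derived predicates, but at exponential size. Borgwardt et al. (2022) use derived predicates to compile all Datalog$^\neg$-rewritable eKABs. Neither work considers coherent effects. De Giacomo et al. (2021) show that a single core DL-Lite update is FO-definable. Prioritized updates and their Datalog$^\neg$ program are due to Borgwardt and Nhu (2026) and Borgwardt, Nhu, and Röger (2026).

We build on several known ideas. Two extra constants yield short query rewritings (Gottlob and Schwentick 2012; Kikot et al. 2012) and allow definitions to be eliminated (Avigad 2003). The cautious semantics is the "when in doubt, throw it out" principle, which Lenzerini and Savo (2011) applied to closed ABoxes. We express it through small conflicts, as Lembo et al. (2015) do for repairs. The lexicographic semantics is a greedy choice of a maximal subset, as in the bold semantics of Calvanese et al. (2010).

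## 2 Preliminaries

### 2.1 Ontologies and Queries

A *state* is a set of facts over finite sets $\mathcal P$ of predicates and $\mathcal O$ of constants. A *TBox* $\mathcal T$ is a finite set of function-free FO-sentences, interpreted under the standard name assumption. The *closure* $cl_{\mathcal T}(s)$ consists of the facts over $\mathcal P$ and $\mathcal O$ that $\langle\mathcal T,s\rangle$ entails.

We consider unions of conjunctive queries (UCQs). They include the empty union $\bot$, whose entailment means inconsistency. An *ECQ* is built from atoms and expressions $[q]$, for UCQs $q$, by $\neg$, $\wedge$ and $\exists$. Atoms are looked up in the state $s$, $[q]$ holds if $\langle\mathcal T,s\rangle\models q$, and quantifiers range over the constants occurring in $s$.

In DL-Lite, a *basic role* $R$ is a role name or its inverse, and a *basic concept* is a concept name or $\exists R$. We identify $R^-(o,o')$ with $R(o',o)$. A *Horn DL-Lite* TBox, that is, one in $\textit{DL-Lite}^{(\mathcal{HF})}_{horn}$ (Artale et al. 2009), has axioms
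$$B_1\sqcap\dots\sqcap B_n\sqsubseteq B,\qquad R\sqsubseteq R',\qquad R\sqsubseteq\neg R',\qquad \mathsf{funct}\ R.$$
Here $n\ge1$, the $B_i$ are basic concepts, and $B$ is a basic concept or $\bot$. Functional roles and their inverses do not occur on the right of positive role inclusions. In *core DL-Lite*, concept inclusions have the form $B_1\sqsubseteq B$ or $B_1\sqcap B_2\sqsubseteq\bot$.

Let $\mathcal T^+$ consist of the inclusions of $\mathcal T$ without $\neg$ and $\bot$. Let $\mathcal T^*$ be the result of exhaustively adding $R^-\sqsubseteq R'^-$ and $\exists R\sqsubseteq\exists R'$ for each $R\sqsubseteq R'$.

### 2.2 PDDL

An *action* $(\vec x,\mathsf{pre},\mathsf{eff})$ has parameters, a precondition, and effects $(\vec y,\mathsf{cond},\mathsf{add},\mathsf{del})$. Conditions are FO-formulas with equality, evaluated in the current state. For each value of $\vec y$ that satisfies $\mathsf{cond}$, the atoms in $\mathsf{del}$ are deleted and those in $\mathsf{add}$ are added, with additions taking precedence. A domain may also have *derived predicates*, which are defined by stratified rules with FO bodies.

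### 2.3 Instance-Level Updates

An *update* consists of sets $U^+$ and $U^-$ of facts to be inserted and deleted. A set $X$ of facts is *safe* if $\langle\mathcal T,X\cup U^+\rangle$ is consistent and entails no fact of $U^-$. Subsets of safe sets are safe. The update is *compatible* if $\emptyset$ is safe.

Let $s$ be consistent and the update compatible. The coherence semantics keeps a maximal safe subset of $cl_{\mathcal T}(s)$. In core DL-Lite, there is only one (De Giacomo et al. 2021). Hence both of the following semantics extend it to arbitrary TBoxes.

**Definition 1.** The result of the update is $cl_{\mathcal T}(U^+\cup K)$, where $K$ is chosen as follows.

- *Cautious semantics:* $K$ is the intersection of all maximal safe subsets of $cl_{\mathcal T}(s)$.
- *Lexicographic semantics:* Given orders on $\mathcal P$ and $\mathcal O$, start with $K=\emptyset$, scan $cl_{\mathcal T}(s)$ lexicographically, and add each fact that leaves $K$ safe.

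The lexicographic $K$ is a maximal safe subset, so it satisfies the original requirement of minimal change.

The third semantics applies to Horn DL-Lite. Here $\mathcal P$ includes all basic concepts $\exists R$ as unary predicates, and conjuncts are listed by increasing priority.

**Definition 2** (Borgwardt, Nhu, and Röger 2026). Let $C=cl_{\mathcal T^+}(s\cup U^+)$ and $N=cl_{\mathcal T}(U^+)$. The *prioritized* result is the maximal $Y\subseteq C$ such that:

- **(P1)** $\langle\mathcal T,Y\rangle$ is consistent.
- **(P2)** It entails all facts of $U^+$ and none of $U^-$.
- **(P3)** If $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$ is in $\mathcal T^*$, all $B_i(o)$ are in $C$, and $\langle\mathcal T,Y\rangle\not\models B(o)$, then $\langle\mathcal T,Y\rangle\not\models B_j(o)$ for the least $j$ with $B_j(o)\notin N$.

**Example 2.** In Example 1, the prioritized semantics keeps $\mathsf{Charged}(r)$, while the cautious semantics drops both conjuncts. If the action also deletes $\mathsf{Charged}(r)$, then (P3) still removes $\mathsf{Loaded}(r)$, while both semantics of Definition 1 keep it.

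### 2.4 ceKABs and Compilation Schemes

A *domain* $\Delta=(\mathcal P,\mathcal A,\mathcal T)$ has actions whose conditions are ECQs. A *task* $(\Delta,\mathcal O,\mathcal I,\mathcal G)$ adds objects (including the constants of $\Delta$), a consistent initial state, and a goal. As usual, the goal is a ground atom.

In a state $s$, a ground action induces the update that collects the additions and deletions of its effects, for all values of $\vec y$ over $\mathcal O$ that satisfy the effect condition. The action is applicable if its precondition holds and this update is compatible. Its successor is the result of the update.

A *ceKAB* uses core DL-Lite and Definition 1. A *pceKAB* uses Horn DL-Lite and Definition 2. The original definition of ceKABs fixes successors only up to equivalence. We take the closed representative, which matters only for unbracketed atoms over predicates of $\mathcal T$.

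A *compilation scheme* maps a task to a PDDL task
$$(f_\delta(\Delta),\ \mathcal O\cup f_o(\Delta),\ f_i(\mathcal O,\mathcal I),\ f_g(\mathcal O,\mathcal G))$$
that is solvable iff the original is, where $f_i$ and $f_g$ are computable in polynomial time. It is *polynomial* if $f_\delta(\Delta)$ and $f_o(\Delta)$ have polynomial size. It *preserves plan size polynomially* if shortest plans grow by at most a fixed polynomial.

We call a scheme *faithful* if it keeps the predicates, action names and parameters, initial state and goal, and if in every reachable state the same ground actions are applicable and have the same successors. The two tasks then have the same plans.

## 3 Compilation without Derived Predicates

Our aim is to describe the successor of an action by one short FO-formula over the current state. We reserve two constants $0,1\notin\mathcal O$ and evaluate formulas over $\mathcal O\cup\{0,1\}$. The formula $\mathit{obj}(\vec x)$ says that no component of $\vec x$ is $0$ or $1$.

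### 3.1 Eliminating Definitions

The first lemma lets us use nested abbreviations. The technique is known (Avigad 2003), and we prove the form that we need.

**Lemma 1.** Let $d_i(\vec x):=\varphi_i(\vec x)$, for $1\le i\le m$, be FO-definitions in which $\varphi_i$ may use $d_1,\dots,d_{i-1}$. In polynomial time, one can compute formulas without defined symbols that are equivalent to the $d_i$.

*Proof.* Pad all $d_i$ to the same arity, and let $\vec e_i\in\{0,1\}^m$ be the $i$-th unit vector. We construct formulas $E_l(\vec u,\vec x,v)$ saying that $\vec u=\vec e_i$ for some $i\le l$ and that $v$ is the truth value of $d_i(\vec x)$. Let $E_0$ be false.

Put $\varphi_l$ and $\neg\varphi_l$ into negation normal form. Replace each literal $d_j(\vec t)$ by $E_{l-1}(\vec e_j,\vec t,1)$ and each literal $\neg d_j(\vec t)$ by $E_{l-1}(\vec e_j,\vec t,0)$. Call the results $\psi_1$ and $\psi_0$. Then $E_l$ is expressed by
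$$E_{l-1}(\vec u,\vec x,v)\ \vee\ \bigl(\vec u=\vec e_l\wedge((v=1\wedge\psi_1)\vee(v=0\wedge\psi_0))\bigr).$$
Treat $E_{l-1}$ as a predicate symbol and take a prenex form. Its matrix $\beta$ is monotone in the atoms $E_{l-1}(\vec t_1),\dots,E_{l-1}(\vec t_h)$. Let $\beta'$ result from replacing the $j$-th of these by $b_j=1$. By monotonicity, $\beta$ is equivalent to
$$\exists b_1\dots b_h.\ \beta'\wedge\forall\vec w.\Bigl(\bigvee_j(b_j=1\wedge\vec w=\vec t_j)\to E_{l-1}(\vec w)\Bigr).$$
Now $E_{l-1}$ occurs only once. With fresh variables at each level, every level therefore adds polynomially many symbols. Finally, $d_i(\vec x)$ is equivalent to $E_m(\vec e_i,\vec x,1)$. ∎

### 3.2 Queries

**Definition 3.** A class of TBoxes is *light* if UCQ entailment is in PSpace in combined complexity, and there is a polynomial $\pi$ such that every state entailing a ground UCQ $q$ under $\mathcal T$ has a subset of at most $\pi(\|\mathcal T\|+\|q\|)$ facts that entails $q$. We call this number the *support bound*.

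For Horn DL-Lite, let $\mathit{sat}(X)$ be the closure of $X$ under the positive inclusions of $\mathcal T^*$ and the rule that derives $\exists R(o)$ from $R(o,o')$. A *clash* is one of the following:

- **(C1)** role facts that violate a functionality axiom or a negative role inclusion;
- **(C2)** facts $B_1(o),\dots,B_n(o)$ for an axiom $B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot$;
- **(C3)** a fact $\exists R(o)$, where $R$ is empty in every model of $\mathcal T$.

The next lemma collects standard consequences of the canonical model construction.

**Lemma 2.** Let $\mathcal T$ be a Horn DL-Lite TBox and $X$ a state. Allow facts of the form $\exists R(o)$.

1. $X$ is consistent with $\mathcal T$ iff $\mathit{sat}(X)$ has no clash.
2. $\mathit{sat}(X)=cl_{\mathcal T^+}(X)$, and this equals $cl_{\mathcal T}(X)$ if $X$ is consistent.
3. Horn DL-Lite is light.

*Proof.* The *type* of a constant is its set of basic concepts in $\mathit{sat}(X)$. Extend $\mathit{sat}(X)$ in rounds. In each round, an element gets a fresh child for every $R$ such that its type contains $\exists R$ and it had no $R$-successor before the round. The new edge carries $R$ and all its super-roles. The type of the child is the saturation of $\{\exists R^-\}$. Call the limit $J_X$.

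Since types are closed under the positive inclusions of $\mathcal T^*$, every element satisfies exactly the basic concepts in its type. So $J_X$ is a model of $\langle\mathcal T^+,X\rangle$ whose facts over constants are $\mathit{sat}(X)$. Functional roles have no proper subroles, so new edges never violate functionality.

Suppose that a negative axiom is violated at a new element or edge. Let $\exists R(o)$ be the fact that started its branch. This branch can be followed in any model of $\mathcal T^+$ with an $R$-edge, so $\exists R(o)$ is a clash (C3). Thus $J_X\models\mathcal T$ if there is no clash. Saturation is sound and every clash is inconsistent, which gives 1 and 2.

For 3, discard all facts over symbols that occur in neither $\mathcal T$ nor $q$. Each non-unary fact of $\mathit{sat}(X)$ follows from a single fact of $X$. The type of $o$ follows from the unary facts on $o$ together with one fact $R(o,o')\in X$ for each $R$ that has one. Hence every clash follows from polynomially many facts.

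If $X$ is consistent and entails $q$, take a match of $q$ in $J_X$. Keep the facts that determine the types of all constants whose trees meet the match. For each non-unary atom matched to constants, also keep one fact implying it. These trees map homomorphically into every model of $\mathcal T$ and the kept facts, so the kept facts entail $q$.

Finally, the subtree at a new element depends only on the role that generated it. Violations and matches can therefore be sought at depth at most $\|q\|$ plus the number of basic roles, which takes polynomial space. ∎

We represent facts by tuples. The *code* $\ulcorner p_i(\vec c)\urcorner$ is the $i$-th unit vector of length $|\mathcal P|$, followed by $\vec c$, and padded with $0$s to a fixed length. A quantifier-free formula $\mathit{code}(\vec z)$ recognizes the codes of facts over $\mathcal O$.

A formula $X(\vec z)$, possibly with further parameters, *defines* the set of facts whose codes satisfy it. We use set notation for such formulas. The current state is defined by a formula $S(\vec z)$ with one disjunct per predicate.

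**Lemma 3.** Fix a light class. Given $\mathcal T$ in this class, a UCQ $q(\vec x)$ and a formula $X$, one can compute in polynomial time a formula $X\vdash q(\vec x)$ that holds for $\vec c$ over $\mathcal O$ iff $\langle\mathcal T,X\rangle\models q(\vec c)$.

*Proof.* Let $k$ be the support bound. We take
$$\exists\vec z_1\dots\vec z_k.\ \bigwedge_i\bigl(\mathit{code}(\vec z_i)\to X(\vec z_i)\bigr)\wedge\mathit{ent}(\vec z_1,\dots,\vec z_k,\vec x),$$
where $\mathit{ent}$ says that the facts coded among the $\vec z_i$ entail $q(\vec x)$. The all-zero tuple is not a code, so all subsets of $X$ with at most $k$ facts are covered.

It remains to construct $\mathit{ent}$. Entailment is invariant under renaming the constants outside $\mathcal T$ and $q$. So $\mathit{ent}$ depends only on which equalities hold among its arguments, $0$, $1$, and the constants of $\mathcal T$ and $q$. From these polynomially many bits, one can build an isomorphic instance and decide it in polynomial space.

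The reduction of Stockmeyer and Meyer (1973) turns this computation, in polynomial time, into a quantified Boolean formula whose free variables are the input bits. Replace each free variable by its equality. Replace each bound Boolean variable $b$ by $y_b=1$, where $y_b$ is an object variable with the same quantifier. ∎

In particular, $cl_{\mathcal T}(X)$ is defined by
$$\bigvee_{p\in\mathcal P}\exists\vec y.\ \mathit{obj}(\vec y)\wedge\vec z=\ulcorner p(\vec y)\urcorner\wedge(X\vdash p(\vec y)).$$

### 3.3 Updates

Fix a consistent state $s$ and a compatible update. We start with the cautious semantics.

**Lemma 4.** Let $k$ be a support bound for $\bot$ and all facts. A fact $\alpha\in cl_{\mathcal T}(s)$ is missing from some maximal safe subset of $cl_{\mathcal T}(s)$ iff there is a safe $Z\subseteq cl_{\mathcal T}(s)$ with $|Z|\le k$ such that $Z\cup\{\alpha\}$ is unsafe.

*Proof.* Such a $Z$ extends to a maximal safe subset, which cannot contain $\alpha$. Conversely, let $M$ be maximal safe with $\alpha\notin M$. Then some $Y\subseteq M\cup\{\alpha\}\cup U^+$ with $|Y|\le k$ entails $\bot$ or a fact of $U^-$. Take $Z=Y\cap M$. ∎

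For the prioritized semantics, let $C$ and $N$ be as in Definition 2. Put $D_0=\emptyset$, and let $D_{t+1}$ consist of:

- **(D1)** the facts of $U^-$, and all facts $\exists R(o)$ that are inconsistent on their own;
- **(D2)** the role facts that form a clash (C1) with a fact of $N$;
- **(D3)** each $R(o,o')$ such that $\exists R(o)\in D_t$, or $R'(o,o')\in D_t$ for some $R\sqsubseteq R'$ in $\mathcal T^*$;
- **(D4)** each $B_j(o)$ such that $B_1\sqcap\dots\sqcap B_n\sqsubseteq B$ is in $\mathcal T^*$, all $B_i(o)$ are in $C$, $j$ is least with $B_j(o)\notin N$, and either $B=\bot$ or $B(o)\in D_t$.

These rules are adapted from the second stratum of the program of Borgwardt, Nhu, and Röger (2026). The key point is that their recursion ends after a number of rounds that does not depend on the state.

**Lemma 5.** The prioritized result is $C\setminus D_{4|\mathcal P|}$.

*Proof.* The sets $D_t$ increase. Let $D$ be their union, and fix constants $o,o'$. With $C$, $N$ and $U^-$ fixed, the unary and binary facts over $\{o,o'\}$ in $D_{t+1}$ are determined by those in $D_t$. There are at most $4|\mathcal P|$ such facts, so this part is stable after $4|\mathcal P|$ rounds. Facts of other arities enter only by (D1). Hence $D=D_{4|\mathcal P|}$.

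By induction on $t$, a set $Y\subseteq C$ with (P1)–(P3) entails no fact of $D_t$. For (D1) and (D2), this follows from (P1) and (P2). A fact added by (D3) entails a fact of the previous round. The case (D4) is (P3). Hence $Y\subseteq Y_0:=C\setminus D$, and it remains to show that $Y_0$ satisfies (P1)–(P3).

First, $N\cap D=\emptyset$, again by induction. Compatibility handles (D1) and (D2), saturation of $N$ handles (D3), and the choice of $j$ handles (D4). By Lemma 2, $N\subseteq C$, so $N\subseteq Y_0$.

Next, $Y_0$ is saturated. For consequences of role facts, this follows from (D3). Now let all conjuncts $B_i(o)$ of an inclusion be in $Y_0$, and assume that $B=\bot$ or $B(o)\in D$. The conjuncts cannot all be in $N$, since $N$ is consistent, saturated and disjoint from $D$. So (D4) puts one of them into $D$, a contradiction. Thus $B\neq\bot$ and $B(o)\in Y_0$.

This argument also excludes (C2), and (D1) excludes (C3). For (C1), note that every role fact of $C$ lies in $\mathit{sat}(s)$ or in $N$. Since $s$ is consistent, one fact of the clash would lie in $N$. Then (D2) would put the other into $D$.

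By Lemma 2, $Y_0$ is consistent and equals its closure. This gives (P1) and (P2). Under the premise of (P3), we have $B=\bot$ or $B(o)\in C\setminus Y_0\subseteq D$. So (D4) gives $B_j(o)\notin Y_0$, as required. ∎

### 3.4 Compilation to PDDL

For an ECQ $Q$, obtain $Q^*$ by restricting its quantifiers to the constants that occur in the state and then replacing each $[q]$ by $S\vdash q$.

**Definition 4.** For each action $a=(\vec x,\mathsf{pre},\mathsf{eff})$, we make the following definitions, all with parameters $\vec x$.

1. $U^+(\vec z)$ is the disjunction of $\exists\vec y.\,\mathit{obj}(\vec y)\wedge\mathsf{cond}^*\wedge\vec z=\ulcorner\alpha\urcorner$ over all effects and all $\alpha\in\mathsf{add}$. The formula $U^-(\vec z)$ uses $\mathsf{del}$ instead.
2. $\mathit{safe}(X)$ says that $X\cup U^+\vdash\bot$ fails and that $cl_{\mathcal T}(X\cup U^+)\cap U^-=\emptyset$.
3. For the cautious semantics, $\mathit{New}:=cl_{\mathcal T}(U^+\cup K)$, where $K(\vec z)$ is
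$$\vec z\in cl_{\mathcal T}(S)\ \wedge\ \neg\exists\vec z_1\dots\vec z_k.\bigl(Z\subseteq cl_{\mathcal T}(S)\wedge\mathit{safe}(Z)\wedge\neg\mathit{safe}(Z\cup\{\vec z\})\bigr).$$
Here $k$ is as in Lemma 4, and $Z$ is the set of facts coded among the $\vec z_i$.
4. For the prioritized semantics, define $C$ and $N$ by Lemma 3, define $D_1,\dots,D_{4|\mathcal P|}$ by (D1)–(D4), and put $\mathit{New}:=C\setminus D_{4|\mathcal P|}$.

The compiled action has the precondition $\mathit{obj}(\vec x)\wedge\mathsf{pre}^*\wedge\mathit{safe}(\emptyset)$. For each $p\in\mathcal P$, one effect adds $p(\vec y)$ if $\mathit{New}(\ulcorner p(\vec y)\urcorner)$ holds, and another deletes it otherwise. All defined symbols are removed by Lemma 1. The compiled task has the objects $\mathcal O\cup\{0,1\}$ and keeps $\mathcal P$, $\mathcal I$ and $\mathcal G$.

**Theorem 1.** Definition 4 is a faithful compilation scheme into PDDL without derived predicates, computable in polynomial time, for each of the following:

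- (a) ceKABs;
- (b) pceKABs;
- (c) tasks over any fixed light class, such as Horn DL-Lite, under the cautious semantics.

*Proof.* By Lemma 2, (a) is a special case of (c). In (b) and (c), there are polynomially many definitions, and each is computable in polynomial time by Lemma 3. Lemma 1 gives the time bound.

Let $s$ be a consistent state over $\mathcal O$. Compiled actions with an argument $0$ or $1$ are inapplicable, so fix a ground action over $\mathcal O$. By Lemma 3 and structural induction, each ECQ $Q$ agrees with $Q^*$ in $s$ on all arguments from $\mathcal O$. Hence $U^+$ and $U^-$ define the induced update, and $\mathit{safe}(\emptyset)$ expresses its compatibility. The action is thus applicable in both tasks or in neither.

If it is applicable, then $\mathit{New}$ defines its successor by Lemma 4 or Lemma 5. The compiled effects replace $s$ by exactly this set, which is again a consistent state over $\mathcal O$. Faithfulness follows by induction from $\mathcal I$. ∎

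An ECQ goal $Q$ can be handled without an extra action by using $Q^*$, if the translation of goals may depend on the domain.

The additional constants cannot both be dropped. The proof adapts the encoding behind the rewriting lower bounds of Kikot et al. (2012).

**Proposition 1.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial scheme for ceKABs with $f_o(\Delta)=\emptyset$ preserves plan size polynomially, even with derived predicates.

*Proof.* Let $c$ range over the clauses with at most three literals over $v_1,\dots,v_n$. For $1\le i\le n$ and $b\in\{0,1\}$, take the axioms
$$A_{i-1}\sqsubseteq\exists R_{i,b},\qquad R_{i,b}\sqsubseteq P^-,\qquad \exists R_{i,b}^-\sqsubseteq A_i,$$
$$L_{c,i}\sqsubseteq\exists Q_{c,i},\qquad Q_{c,i}\sqsubseteq P,\qquad \exists Q_{c,i}^-\sqsubseteq L_{c,i-1}.$$
Add $\exists R_{i,b}^-\sqsubseteq L_{c,i}$ whenever $v_i=b$ satisfies $c$. The query $q_n$ asks for an element of $A_n$ that has, for every $c$, a $P$-path of length $n$ to an element of $L_{c,0}$. For a 3-CNF $\varphi$, let
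$$\mathcal I_\varphi=\{A_0(o)\}\cup\{L_{c,0}(o)\mid c\notin\varphi\}.$$

In the canonical model, the elements of $A_n$ are the leaves of a tree of truth assignments. A path for $c$ either climbs to $o$, which succeeds iff $c\notin\varphi$, or leaves the tree at an ancestor whose assignment satisfies $c$. So $q_n$ is entailed iff $\varphi$ is satisfiable.

Let $\Delta_n$ have one action, which has the precondition $\neg[q_n]$ and adds the goal. Take $\mathcal O=\{o\}$. The compiled task has one object, so it is propositional and of polynomial size. If it is solvable, it has a plan of constant length, which can be found in polynomial time. With the advice $f_\delta(\Delta_n)$, this decides 3-SAT. ∎

The scheme of Borgwardt, Nhu, and Röger (2025) adds no constants. For unrestricted UCQs, its size bound should therefore be read relative to the size of the query rewritings it uses. Theorem 1 needs no such proviso.

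## 4 More Expressive Ontologies

### 4.1 When Derived Predicates Can Be Avoided

Call $\mathcal T$ *FO-rewritable* if, for every constant-free Boolean UCQ $q$, some FO-sentence holds in exactly those finite structures $(\mathcal O,X)$ with $\langle\mathcal T,X\rangle\models q$. We show that cautious updates require nothing beyond this property.

We use a standard observation. For a fixed domain without derived predicates, a fixed goal and a fixed $m$, the existence of a plan of length at most $m$ is an FO-property of the initial state. Indeed, the truth of a fact after an action is FO-definable in the preceding state. One composes these definitions and quantifies over the action arguments.

**Theorem 2.** Let $\mathcal T$ be a satisfiable TBox without equality and constants. Under the cautious semantics, the following are equivalent, with no bound on the size of the compilations.

1. $\mathcal T$ is FO-rewritable.
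2. Every domain with TBox $\mathcal T$ has a faithful compilation without derived predicates.
3. Every such domain has a compilation without derived predicates that keeps the initial state and goal and preserves plan size polynomially.

*Proof.* $1\Rightarrow2$: Let $q$ be Boolean and constant-free. The structures that entail $q$ are closed under homomorphisms. To see this, let $h\colon X\to X'$ be a homomorphism and $J$ a model of $\langle\mathcal T,X'\rangle$ that falsifies $q$. Pull $J$ back along a surjection that extends $h$. This preserves all sentences without equality and constants, so it gives a model of $\langle\mathcal T,X\rangle$ that falsifies $q$.

By Rossman (2008), an FO-sentence preserved under homomorphisms on finite structures is equivalent on them to an existential positive sentence. The number of atoms in that sentence is a support bound for $q$.

For a general $q(\vec x)$, treat constants as further free variables and take fresh unary predicates $M_i$. Then $X$ entails $q(\vec c)$ iff $X\cup\{M_i(c_i)\}_i$ entails $\exists\vec x.\,q(\vec x)\wedge\bigwedge_iM_i(x_i)$. So $q$ has a support bound that is independent of $\vec c$.

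The formula $\mathit{ent}$ of Lemma 3 now exists, since it is a Boolean function of finitely many equalities. Definition 4 and the proof of faithfulness apply unchanged.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$: Given $q$, introduce a fresh copy $p^\circ$ of each predicate $p$ of $\mathcal T$ and $q$. One action inserts $p(\vec y)$ for every fact $p^\circ(\vec y)$, and it inserts $\mathit{done}()$. A second action requires $\mathit{done}()\wedge\neg[q]$ and inserts a fresh goal atom.

Start from the copy $X^\circ$ of an arbitrary state $X$. This copy is consistent, as its predicates do not occur in $\mathcal T$. The first action is applicable iff $X$ is consistent. It then leads to the closure of $X^\circ\cup X\cup\{\mathit{done}()\}$, and repeating it changes nothing. So the task is solvable iff $\langle\mathcal T,X\rangle\not\models q$, and in that case two steps suffice.

Solvability of the compiled task is therefore witnessed by plans of constant length. By the observation, it is an FO-property of $X^\circ$. The finitely many added constants can be assumed to lie outside $\mathcal O$. They occur in no initial fact, so we can eliminate them by a case distinction at each quantifier. Negating the resulting sentence gives a rewriting of $q$. ∎

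### 4.2 Minimal Change with Derived Predicates

A *Datalog$^\neg$ rewriting* of a query is a stratified program, possibly with additional constants, that computes its entailed answers on every state. We may assume that all objects occur in the input of such a program, by adding facts over a spare predicate.

**Theorem 3.** Suppose that $\bot$, the atomic queries, and the UCQs in a domain $\Delta$ have Datalog$^\neg$ rewritings. From $\Delta$ and these programs, one can compute in polynomial time a compilation for the lexicographic semantics into PDDL with derived predicates that has exactly the same plans. It adds two constants, keeps the goal, and extends the initial state only by a static order.

*Proof.* Let $V=\mathcal O\cup\{0,1\}$ and $n=|V|$. The added facts describe the order on $V$ that starts with $0,1$ and continues with the order of $\mathcal O$. Let the word $w$ encode $\Delta$ and the programs.

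A stratified program of size at most $|w|$ can be evaluated in time $(n+|w|)^{O(|w|)}$. Since $n\ge2$, this is $n^{\mathrm{poly}(|w|)}$. The number of facts and the number of assignments to the variables of a condition have bounds of the same form. Within such a bound, we can thus evaluate the conditions of a ground action, compute its update, test compatibility, run the scan of Definition 1, and close the result. One fixed deterministic one-tape machine does all this in fewer than $n^\ell$ steps, where $\ell$ is polynomial in $|w|$.

We simulate the machine by the standard tableau construction (Dantsin et al. 2001), passing the action parameters along. Time points and tape cells are tuples in $V^\ell$, read as numbers in base $n$. Shorter tuples get leading zeros. The first and last tuple and the successor relation have FO-definitions of polynomial size.

Initially, one track of the tape holds $w$. Three more tracks mark the cell of the largest element of $V$, the cells of the codes of the current facts, and the cell of the code of the ground action (coded like a fact). The machine can decode its input from these marks. It accepts iff the action is applicable, and it marks the codes of the successor's facts on an output track. Halting configurations repeat.

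For each action $a$, let the derived predicate $\mathit{cell}_{a,\sigma}(\vec x,\vec t,\vec y)$ say that cell $\vec y$ holds $\sigma$ at time $\vec t$ in the run for $a(\vec x)$. Here $\sigma$ includes the control state if the head is present. At time zero, these predicates are FO-definable from the state, using $|w|$ nonrecursive auxiliary predicates for the first $|w|$ cells. Each later content is a function of at most three cells at the previous time. This gives a constant number of rules per action, which are positive in the $\mathit{cell}$ predicates. The program is stratified and has polynomial size, and by induction on time it describes the run.

The compiled precondition requires $\mathit{obj}(\vec x)$ and acceptance at the last time point. The effects are those of Definition 4, with $\mathit{New}$ read from the output track. As in Theorem 1, induction from $\mathcal I$ shows that both tasks have the same applicable actions and, apart from the static order, the same states. ∎

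UCQs over Horn-$\mathcal{ALCHOIQ}$ have Datalog$^\neg$ rewritings of polynomial size (Borgwardt et al. 2022, Theorem 2). For a TBox of Datalog rules and constraints (rules with head $\bot$), it suffices to add rules for the query. For Horn DL-Lite, the formulas of Lemma 3 translate into nonrecursive programs. This gives the following.

**Corollary 1.** Under the lexicographic semantics, tasks over Horn-$\mathcal{ALCHOIQ}$, over Datalog with constraints, and over Horn DL-Lite each have a polynomial compilation scheme into PDDL with derived predicates that keeps exactly the same plans.

The first language includes conjunction, nominals, and functional roles with subroles. The second can require a transitive closure to be irreflexive.

For this semantics, derived predicates are needed already in Horn DL-Lite, in the following sense.

**Proposition 2.** Under the lexicographic semantics, some Horn DL-Lite domain has no compilation without derived predicates that preserves plan size polynomially, keeps the goal, and changes the initial state only by adding facts determined by the ordered set $\mathcal O$.

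*Proof.* Let $\mathcal T=\{\exists P\sqcap\exists P^-\sqsubseteq A\}$. One action deletes $A(y)$ for all $y$ and inserts $\mathit{done}()$. A second action requires $\mathit{done}()\wedge\exists x,y.\,P(x,y)\wedge\mathit{Last}(y)$ and inserts the goal.

Take objects $o_0<\dots<o_{m+1}$ and a word $b\in\{0,1\}^m$. The initial state contains $\mathit{Last}(o_{m+1})$ and the increasing $P$-path through $o_0$, all $o_i$ with $b_i=1$, and $o_{m+1}$. For the first action, a set of these edges is safe iff no two are consecutive. The scan therefore keeps exactly the odd-numbered edges, and repeating the action changes nothing. So the task is solvable iff $b$ has an even number of ones, and in that case two steps suffice.

The presence of each edge is a conjunction of literals over $b$, and the added facts do not depend on $b$. By the observation in Section 4.1, a compilation would give circuits of constant depth and polynomial size for parity. Such circuits do not exist (Furst, Saxe, and Sipser 1984). ∎

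## 5 Discussion and Conclusion

Up to a polynomial translation and two constants, every ceKAB and pceKAB is a PDDL task without derived predicates that has the same reachable transition system. For richer ontologies, the compilability of coherent effects follows from that of queries. For TBoxes without equality and constants, FO-rewritability characterizes when cautious updates have a faithful compilation without derived predicates. When derived predicates are allowed, Datalog$^\neg$-rewritability suffices for lexicographic minimal change.

These are results about expressivity, and we have not implemented the compilations. They use polynomially many variables, which is likely to be expensive for planners that ground their input. It remains open how far this number can be reduced for practical ontologies. Proposition 2 also concerns only one way of breaking ties. We do not know whether another choice of maximal safe subsets in Horn DL-Lite can be compiled without derived predicates.

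## References

- Artale, A.; Calvanese, D.; Kontchakov, R.; and Zakharyaschev, M. 2009. The DL-Lite family and relations. *JAIR* 36.
- Avigad, J. 2003. Eliminating definitions and Skolem functions in first-order logic. *ACM TOCL* 4(3).
- Borgwardt, S.; Hoffmann, J.; Kovtunova, A.; Krötzsch, M.; Nebel, B.; and Steinmetz, M. 2022. Expressivity of planning with Horn description logic ontologies. *AAAI*. arXiv:2203.09361.
- Borgwardt, S., and Nhu, D. 2026. Coherence update semantics for Horn DL-Lite through stratified Datalog$^\neg$ rewriting. *CEUR Workshop Proceedings* 4230.
- Borgwardt, S.; Nhu, D.; and Röger, G. 2025. Automated planning with ontologies under coherence update semantics. arXiv:2507.15120.
- Borgwardt, S.; Nhu, D.; and Röger, G. 2026. Planning with Horn inclusions under coherence update semantics in DL-Lite. arXiv:2612.17000.
- Calvanese, D.; Kharlamov, E.; Nutt, W.; and Zheleznyakov, D. 2010. Evolution of DL-Lite knowledge bases. *ISWC*.
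- Calvanese, D.; Montali, M.; Patrizi, F.; and Stawowy, M. 2016. Plan synthesis for knowledge and action bases. *IJCAI*.
- Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33(3).
- De Giacomo, G.; Oriol, X.; Rosati, R.; and Savo, D. F. 2021. Instance-level update in DL-Lite ontologies through first-order rewriting. *JAIR* 70.
- Furst, M.; Saxe, J.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17.
- Gottlob, G., and Schwentick, T. 2012. Rewriting ontological queries into small nonrecursive Datalog programs. *KR*.
- Kikot, S.; Kontchakov, R.; Podolskii, V.; and Zakharyaschev, M. 2012. Exponential lower bounds and separation for query rewriting. *ICALP*.
- Lembo, D.; Lenzerini, M.; Rosati, R.; Ruzzi, M.; and Savo, D. F. 2015. Inconsistency-tolerant query answering in ontology-based data access. *Journal of Web Semantics* 33.
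- Lenzerini, M., and Savo, D. F. 2011. On the evolution of the instance level of DL-Lite knowledge bases. arXiv:1104.4053.
- Rossman, B. 2008. Homomorphism preservation theorems. *JACM* 55(3).
- Stockmeyer, L., and Meyer, A. 1973. Word problems requiring exponential time. *STOC*.
- Thiébaux, S.; Hoffmann, J.; and Nebel, B. 2005. In defense of PDDL axioms. *Artificial Intelligence* 168.
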